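# Maximum Utility Split under Imprecise and Misspecified Preferences: Sharp Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive lottery questionnaires are usually analyzed for a decision maker who has a utility function of the postulated shape and never errs. The maximum utility split (MUS) scheme of Chen, Liu and Xu cannot test these assumptions, because every sequence of answers is consistent with some concave utility function. We ask what MUS elicits when the assumptions are false. We prove that a normalized, increasing, concave and Lipschitz utility function which violates no answer by more than $\delta$ lies within $5\delta$ of the elicited ambiguity set. This holds for all answers, any number of queries and any Lipschitz modulus. Consequently, unmodified MUS approximates an arbitrary response curve within $6$ times the error of the best function in the class. Both constants are sharp. Splitting at the golden section lowers $5$ to exactly $2+\sqrt5$, no convergent split scheme does better than $3$, and random utility split has no finite constant. Finally, for concave utility functions of $d$ attributes, the exact worst-case constant of MUS is $2\cdot3^d-1$.

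**Keywords:** Preference elicitation, maximum utility split, misspecification, Hoffman error bound, Lebesgue constant

## 1 Introduction

In expected utility theory [15], the risk attitude of a decision maker (DM) is described by a utility function $u$. Normalize it by $u(0)=0$ and $u(1)=1$. A choice between a sure amount $r$ and a lottery paying $1$ with probability $p$, and $0$ otherwise, then reveals whether $u(r)\ge p$ or $u(r)\le p$. Such choices, together with monotonicity and concavity, define the ambiguity sets used in preference robust optimization [1].

The random utility split (RUS) scheme of Armbruster and Delage [1] draws $r$ at random and lets $p$ bisect the range of plausible values of $u(r)$. Chen, Liu and Xu [6] choose $r$ where this range is largest, and prove that the resulting maximum utility split (MUS) scheme converges to the true utility function. Related greedy rules include the halve-largest-gap strategy of Boutilier et al. [4] and the maximum error rule of the sandwich algorithm [11].

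The theorem in [6], like that of Wei, Liu and Xu [16] for a polyhedral method, requires a correct model and correct answers. As [6] points out, one wrong answer can remove the true utility function from the ambiguity set. Moreover, neither requirement can be checked from the data, since both answers to every query are feasible. MUS never reports an inconsistency, and it converges to some concave function whoever answers it. This leads to the question studied here: *how close is that function to the preferences of a DM who is only approximately precise, or only approximately risk averse?*

Earlier work deals with errors by changing the procedure. It relaxes constraints [1, 3], uses Bayesian updates [12, 14], maximizes a likelihood [5], or averages repeated noisy evaluations [13]. The stability of a fixed ambiguity set is studied by Guo, Xu and Zhang [7] and Wu et al. [17], using Hoffman's lemma [8] under a Slater condition [9]. Their constants involve the reciprocal of the Slater margin, which tends to zero during any convergent elicitation. The closest idea that we know of comes from empirical interpolation [2], where greedy selection of $n$ points bounds the Lebesgue constant by $2^n-1$. The recursion in Lemma 3 below is an analogue of that argument for one-bit answers. For concave utility functions, we obtain constants that do not depend on the number of queries.

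We make three contributions.

- **A uniform error bound.** MUS amplifies errors by a factor of at most $5$ and approximates any response curve within $6$ times the best possible error. It needs no knowledge of the size or source of the errors, and both constants are sharp (Theorem 1).
- **Comparison of split schemes.** We compute the exact constant for a family of asymmetric splits, prove a lower bound for all convergent split schemes, and show that RUS is unstable even in expectation (Theorem 2).
- **Several parameters or attributes.** The exact worst-case constant is $2\cdot3^{n-1}-1$ for convex families with $n$ parameters, and $2\cdot3^d-1$ for concave functions of $d$ attributes (Theorem 3).

Section 2 gives the model and the main results. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 treats other classes of utility functions, and Section 6 concludes.

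## 2 Preference elicitation with arbitrary answers

### 2.1 Ambiguity sets and split schemes

Fix $L>1$ and put $\theta=1/L$. Let $\mathcal U_{cv}$ be the set of nondecreasing, concave, $L$-Lipschitz functions on $[0,1]$ with $u(0)=0$ and $u(1)=1$. Since the slopes of a concave function decrease,
$$
\mathcal U_{cv}=\{u\text{ concave}:\ u(0)=0,\ u(1)=1,\ u\le\bar f_0\},\qquad \bar f_0(y):=\min\{Ly,1\}. \tag{1}
$$
Norms and distances refer to the supremum (Kolmogorov) norm, in which $\mathcal U_{cv}$ is compact.

The $k$-th query is a pair $(r_k,p_k)$. The answer is $Z_k=1$ if the sure amount is chosen and $Z_k=-1$ otherwise. Let $\mathcal U_0=\mathcal U_{cv}$ and
$$
g_k(u):=Z_k\,(u(r_k)-p_k),\qquad \mathcal U_m:=\{u\in\mathcal U_0:\ g_k(u)\ge0,\ k=1,\dots,m\}.
$$
Write $\underline f_m$ and $\bar f_m$ for the pointwise minimum and maximum of $\mathcal U_m$. The *range* is $f_m:=\bar f_m-\underline f_m$, and $D_m:=\max f_m$ is the diameter of $\mathcal U_m$.

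A *split scheme* selects each query from the preceding answers so that
$$
\underline f_{k-1}(r_k)<p_k<\bar f_{k-1}(r_k).
$$
For all answers, $\mathcal U_m$ is then nonempty, convex and compact, and $D_m>0$. The scheme is *convergent* if $D_m\to0$ for every sequence of answers. We then denote the unique element of $\bigcap_m\mathcal U_m$ by $u_\infty$.

For $0<\rho<1$, the scheme *$\rho$-MUS* chooses
$$
r_k\in\arg\max f_{k-1},\qquad p_k=\underline f_{k-1}(r_k)+\rho D_{k-1}.
$$
MUS is the case $\rho=1/2$. RUS draws the $r_k$ independently and uniformly from $[0,1]$ and takes $p_k$ to be the midpoint of the range at $r_k$.

The following proposition uses the convergence argument of [6, Theorem 1], which does not need truthful answers.

**Proposition 1.** *Every $\rho$-MUS is convergent. For MUS, $D_m\le 12L/(m+1)$ for all answers.*

*Proof.* Each $f_k$ is a difference of two nondecreasing $L$-Lipschitz functions, so it is $L$-Lipschitz. Hence, for $k<l$,
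$$
D_{l-1}\le f_k(r_l)\le\max\{\rho,1-\rho\}D_{k-1}+L|r_k-r_l|.
$$
Passing to a convergent subsequence of $(r_k)$ gives $D_m\to0$.

Let $\rho=1/2$. The points $r_k$ with $t<D_{k-1}\le3t/2$ are more than $t/(4L)$ away from each other and from $0$, so there are at most $4L/t$ of them. Summing over $t=\epsilon(3/2)^i$, $i\ge0$, shows that at most $12L/\epsilon$ indices $k$ have $D_{k-1}>\epsilon$. If $\epsilon<D_m$, there are at least $m+1$ such indices. ∎

### 2.2 The error constant

A DM with utility function $v\in\mathcal U_0$ loses $\max\{0,-g_k(v)\}$ in expected utility by giving the answer $Z_k$. Let $\delta_m^+(v)$ be the largest such loss over $k\le m$ with $Z_k=1$, and let $\delta_m^-(v)$ be the largest with $Z_k=-1$. An empty maximum is zero. Put $\delta_m(v):=\max\{\delta_m^+(v),\delta_m^-(v)\}$.

**Definition 1.** The *error constant* of a scheme is the least $H\in[0,\infty]$ such that
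$$
\operatorname{dist}(v,\mathcal U_m)\le H\,\delta_m(v)
$$
for all $m$, all sequences of answers and all $v\in\mathcal U_0$.

**Definition 2.** A DM has the *response curve* $h$, a bounded function on $[0,1]$, if she answers $1$ whenever $h(r)>p$ and $-1$ whenever $h(r)<p$.

An expected utility maximizer has her normalized utility function as response curve, whether or not it is concave. A rank-dependent DM with utility function $u$ and a continuous, strictly increasing probability weighting $w$ has response curve $w^{-1}\circ u$.

**Example 1.** Take $L=10$ and $u^*(y)=(1-e^{-9.5y})/(1-e^{-9.5})$, as in [6, Example 1]. If RUS draws $r_1=0.98$, then $p_1=0.99$. Choosing the lottery costs the DM less than $0.01$. By concavity, this answer forces $u(y)\le(1+y)/2$ on $[0,0.98]$. Every remaining function therefore has $u(0.3)\le0.65$, whereas $u^*(0.3)>0.94$. Under MUS, the next theorem shows that any number of mistakes of size $0.01$ leave $u^*$ within $0.05$ of the ambiguity set.

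### 2.3 Main results

**Theorem 1 (Stability of MUS).** *Let the queries be generated by MUS, with any rule for breaking ties.*

*(i) For all answers, all $m$ and all $v\in\mathcal U_{cv}$, there is $u\in\mathcal U_m$ with*
$$
v-3\delta_m^-(v)-2\delta_m^+(v)\ \le\ u\ \le\ v+\delta_m^+(v).
$$
*In particular, $H\le5$.*

*(ii) If the DM has response curve $h$, then*
$$
\|u-h\|\le6\operatorname{dist}(h,\mathcal U_{cv})+\frac{12L}{m+1}\qquad\text{for all }u\in\mathcal U_m .
$$

*(iii) For every $L>1$, neither $5$ nor $6$ can be lowered. For $6$, this remains true when $h$ is required to be normalized, nondecreasing and $L$-Lipschitz.*

**Theorem 2 (Other split schemes).** *Let $L>1$.*

*(i) For $0<\rho\le1/2$, the error constant of $\rho$-MUS is*
$$
H(\rho)=\max\Big\{\frac2\rho-1,\ 1+\frac2{1-\rho}\Big\}.
$$
*Its minimum is $2+\sqrt5$, attained at $\rho=(3-\sqrt5)/2$.*

*(ii) Every deterministic convergent split scheme has $H\ge3$.*

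*(iii) Apply RUS to the DM with response curve $\bar f_0-\delta$, where $0<2\delta<1-\theta$. Then $\delta_m(\bar f_0)\le\delta$ for all $m$, but $\operatorname{dist}(\bar f_0,\mathcal U_1)\ge(1-\theta)/2$ with probability at least $2\delta$. Moreover, as $\delta\to0$,*
$$
\mathbb E\operatorname{dist}(\bar f_0,\mathcal U_m)\ge(1-\theta-o(1))\,\delta\log_2(1/\delta)\qquad\text{for all }m\ge\log_2(1/\delta).
$$

Theorem 1 also controls decisions based on an elicited function, such as the nominal utility function in the robo-advisor of [6], and it applies to random errors.

**Corollary 1.** *Let the queries be generated by MUS and let $v\in\mathcal U_{cv}$.*

*(i) Let $u\in\mathcal U_m$, and let $Y$ maximize $\mathbb E[u(\cdot)]$ over a set of prospects with values in $[0,1]$. Then $Y$ maximizes $\mathbb E[v(\cdot)]$ over that set up to $6\delta_m(v)+2D_m$.*

*(ii) Suppose that $Z_k=1$ exactly when $v(r_k)-p_k+\xi_k>0$, where $\mathbb P(|\xi_k|>t)\le2e^{-t/s}$ for all $t>0$. Then, without any independence assumption,*
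$$
\mathbb E\|u_\infty-v\|\le s\big(17+5\ln(2\lceil L/s\rceil)\big).
$$

*Proof.* The loss in (i) is at most $\max(v-u)-\min(v-u)$, which Theorem 1(i) bounds as stated. In (ii), $\delta_m(v)\le\max_{k\le m}|\xi_k|$, whose mean is at most $\int_0^\infty\min\{1,2me^{-t/s}\}\,dt=s(1+\ln 2m)$. Now use $\|u_\infty-v\|\le5\delta_m(v)+D_m$ with $m=\lceil L/s\rceil$. ∎

## 3 The error bound

### 3.1 Outline and terminology

Call $(r_k,p_k)$ an *anchor* if $Z_k=1$ and a *cap* if $Z_k=-1$. The points $(0,0)$ and $(1,1)$ count as anchors created at time $0$.

An anchor $(a,q)$ and a cap $(b,p)$ form a *pair for $x$* if $a\ne b$ and $b$ lies in the closed interval between $a$ and $x$. The *leverage* and the *bound* of the pair are
$$
\lambda:=\frac{x-a}{b-a}\ge1,\qquad B:=\lambda p-(\lambda-1)q.
$$
Thus $B$ is the value at $x$ of the line through the two points. Every concave $u$ satisfies $u(x)\le\lambda u(b)-(\lambda-1)u(a)$, that is,
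$$
B-u(x)\ \ge\ \lambda\,(p-u(b))+(\lambda-1)\,(u(a)-q). \tag{2}
$$

Leverage is what amplifies errors. In Example 1 it equals $35$. MUS may also create pairs of large leverage, but we show that they never determine the upper bound function.

### 3.2 Lower and upper bound functions

Theorems 2 and 3 of [6] describe the bound functions through linear programs. We need them in terms of the answers.

**Lemma 1.** *For every split scheme, $\underline f_m$ is the least concave majorant of the anchors. For $0<x<1$, the value $\bar f_m(x)$ is the minimum of $\bar f_0(x)$ and the bounds of all pairs for $x$.*

*Proof.* The least concave majorant of the anchors belongs to $\mathcal U_{cv}$ by (1). It lies below every member of the nonempty set $\mathcal U_m$, so it respects the caps. It therefore belongs to $\mathcal U_m$ and equals $\underline f_m$.

Let $z$ be the stated minimum. By (2), $\bar f_m(x)\le z$. Let $w\in\mathcal U_{cv}$ be the least concave majorant of the anchors and $(x,z)$. For a cap $(b,p)$, the value $w(b)$ is attained on a possibly degenerate chord between two of these points. A chord between anchors has value at most $\underline f_m(b)\le p$ at $b$. A chord from $(x,z)$ to an anchor $(a,q)$ with $a\ne b$ has value $(z+(\lambda-1)q)/\lambda\le p$. If $b=x$, the pair with anchor $(0,0)$ gives $z\le p$. Hence $w\in\mathcal U_m$ and $\bar f_m(x)\ge z$. ∎

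### 3.3 Bounding the leverage

Suppose that, for some $\alpha,\beta>0$ and all $k$,
$$
p_k-\underline f_{k-1}(r_k)\ge\alpha D_{k-1},\qquad \bar f_{k-1}(r_k)-p_k\ge\beta D_{k-1}. \tag{3}
$$
Put $\Lambda:=\max\{1/\alpha,\ 1+1/\beta\}$. For $\rho$-MUS, (3) holds with $\alpha=\rho$ and $\beta=1-\rho$. Smaller values allow for approximate maximization of the range.

**Lemma 2.** *Under (3), a pair for $x$ whose bound equals $\bar f_m(x)$ has leverage at most $\Lambda$.*

*Proof.* Let $t\le m$ be the time at which the later point of the pair was created. Every $u\in\mathcal U_{t-1}$ respects the earlier point. It also satisfies
$$
B-u(x)=\bar f_m(x)-u(x)\le\bar f_{t-1}(x)-\underline f_{t-1}(x)\le D_{t-1}.
$$

*Case 1: the cap is later.* Choose $u\in\mathcal U_{t-1}$ with $u(b)=\underline f_{t-1}(b)$. Since $u(a)\ge q$, (2) and (3) give $D_{t-1}\ge\lambda\alpha D_{t-1}$.

*Case 2: the anchor is later.* Choose $u\in\mathcal U_{t-1}$ with $u(a)=\bar f_{t-1}(a)$. Since $u(b)\le p$, they give $D_{t-1}\ge(\lambda-1)\beta D_{t-1}$.

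In both cases, divide by $D_{t-1}>0$. ∎

**Proposition 2.** *Assume (3). Let $v\in\mathcal U_{cv}$ and $\eta:=\Lambda\delta_m^-(v)+(\Lambda-1)\delta_m^+(v)$. Then some $u\in\mathcal U_m$ satisfies $v-\eta\le u\le v+\delta_m^+(v)$. In particular, $H\le2\Lambda-1$.*

*Proof.* We first show that $v-\eta\le\bar f_m$. This is clear wherever $\bar f_m=\bar f_0$. At any other $x$, Lemmas 1 and 2 give a pair with $B=\bar f_m(x)$ and $\lambda\le\Lambda$, and we apply (2) to $v$. We also have $\underline f_m\le v+\delta_m^+(v)$, because the right side is concave and lies above all anchors.

Let $u$ be the least concave majorant of $\max\{\underline f_m,v-\eta\}$. Then
$$
\underline f_m\le u\le\min\{\bar f_0,\ v+\delta_m^+(v)\}.
$$
So $u$ belongs to $\mathcal U_{cv}$ and respects the anchors.

Let $(b,p)$ be a cap. Since $\underline f_m$ and $v-\eta$ are concave, $u(b)$ is the supremum of
$$
t\,(v(x)-\eta)+(1-t)\,\underline f_m(y)
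$$
over $t,x,y\in[0,1]$ with $tx+(1-t)y=b$. Given such a triple, choose $w\in\mathcal U_m$ with $w(x)=\bar f_m(x)$. The expression is at most $tw(x)+(1-t)w(y)\le w(b)\le p$. Thus $u\in\mathcal U_m$. ∎

Proposition 2 gives the upper bound in Theorem 2(i). For MUS, $\Lambda=3$, which gives Theorem 1(i).

For Theorem 1(ii), let $v\in\mathcal U_{cv}$ attain $\Delta:=\operatorname{dist}(h,\mathcal U_{cv})$. Since $g_k(h)\ge0$ for all $k$, we have $\delta_m(v)\le\Delta$. Every $u\in\mathcal U_m$ therefore satisfies $\|u-h\|\le D_m+5\Delta+\Delta$, and Proposition 1 completes the proof.

## 4 Proofs of the lower bounds

### 4.1 Proof of Theorem 1(iii) and sharpness in Theorem 2(i)

Fix $0<\rho\le1/2$ and put $c=(1-\rho)/2$.

*Step 1: magnifying the kink.* Answer $1$ to the first $j$ queries. All of them are placed at $\theta$. Afterwards $\bar f_j=\bar f_0$, and $\underline f_j$ is the broken line through $(0,0)$, $(\theta,1-\epsilon)$ and $(1,1)$, where $\epsilon=(1-\rho)^j(1-\theta)$.

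Change coordinates in the plane by
$$
(y,z)\ \mapsto\ \Big(\frac{L(y-\theta)}{2\epsilon},\ \ 1+\frac{z-1-L(y-\theta)/2}{\epsilon}\Big).
$$
This map preserves concavity and leverage, and it multiplies all vertical distances by the same factor. It therefore preserves the query rule. In the new coordinates:

- all admissible functions are $1$-Lipschitz, and $\bar f_0(x)=1-|x|$;
- the two end anchors lie on the graph of $\bar f_0$ and recede to infinity as $j\to\infty$;
- the latest anchor is the origin, and the other anchors lie vertically below it.

Query $j+1$ is $(0,\rho)$. Answer $-1$.

*Step 2: locating the next queries.* We drop the time index. While $(0,\rho)$ is the only cap, Lemma 1 gives
$$
\bar f(x)=\min\{1-|x|,\ \rho+s_\pm|x|\}\quad\text{for }\pm x\ge0,
$$
where $s_\pm$ is the minimum of $(\rho-q)/|a|$ over the anchors $(a,q)$ with $\pm a<0$. Whenever we use this formula, we will have $s_\pm=1+o(1)$ as $j\to\infty$. The two branches then meet at points $c_+$ and $-c_-$ with $c_\pm=c+o(1)$.

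To the right of $c_+$, the range is convex and vanishes at the end of the domain. On $[0,c_+]$ it equals the convex function $\rho+s_+x-\underline f(x)$, which is nonpositive at the anchor $a<0$ attaining $s_+$. Hence a positive maximum of the range over $x\ge0$ is attained only at $c_+$. The same argument applies on the left. The next query is therefore placed at $c_+$ or $-c_-$.

*Step 3: two continuations.* All values in this step are given up to $o(1)$. After query $j+1$, we have $s_\pm=1$ and $\underline f(x)=-|x|$ on bounded sets. After a reflection if necessary, query $j+2$ is $(c,\rho-c)$.

(A) Answer $1$ to this query and to the next two. The new anchor $(c,\rho-c)$ lies on the graph of $\rho-|x|$, so $s_\pm=1$ still holds. Chords from the end anchors to bounded anchors have slopes $\pm1$. Hence
$$
\underline f(c)=\rho-c,\qquad \underline f(-c)=\max\{-c,\ \rho-3c\}=-c,
$$
where the last equality uses $\rho\le1/2$. The range is $1-\rho$ at $c$ and $1$ at $-c$, so query $j+3$ is $(-c,\rho-c)$.

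After that answer, $s_\pm=1$ and $\underline f(\pm c)=\rho-c$. Both ranges equal $1-\rho$. Up to reflection, query $j+4$ is $(-c,\ 1-c-(1-\rho)^2)$, and it becomes an anchor. The line through this anchor and the cap $(0,\rho)$ has slope $1-2\rho$, and it meets $\bar f_0$ at $x^*=1/2$. The leverage of the pair at $x^*$ is
$$
\frac{1/2+c}{c}=1+\frac1{1-\rho}.
$$

(B) If $\rho<1/2$, we may instead answer $-1$ to query $j+2$. The line through the anchor at the origin and the cap $(c,\rho-c)$ has slope $\rho/c-1\in(-1,1)$. It meets $\bar f_0$ at $x^*=c/\rho$, where the leverage is $1/\rho$.

*Step 4: tilting the line.* In either continuation, let $(a,q)$ and $(b,p)$ be the anchor and cap just described, and let $\ell$ be the line through them. Fix $x$ slightly to the left of $x^*$, and then fix $j$ large. The leverage $\lambda$ at $x$ is as close as we wish to the value found in Step 3.

The limiting slope of $\ell$ lies in $(-1,1)$. Hence $\ell>\bar f_0$ at both ends of the domain, while $\ell<\bar f_0$ at $a$, $b$ and $x$. Moreover, $\min\{\bar f_0,\ell\}$ satisfies all the other answers strictly. In (A), this holds because in the limit $\ell(0)=\rho>0$ and $\ell(\pm c)>\rho-c$. In (B), $\ell(0)=0$ lies strictly between the earlier anchors and the cap $(0,\rho)$.

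Return to the original coordinates. Let $\psi$ be affine with $\psi(a)=-1$ and $\psi(b)=1$, so that $\psi(x)=2\lambda-1$. For small $\delta>0$, the function
$$
v:=\min\{\bar f_0,\ \ell+\delta\psi\} \tag{4}
$$
belongs to $\mathcal U_{cv}$ by (1), and $\delta_m(v)=\delta$, where $m$ is the number of queries so far. Every $u\in\mathcal U_m$ has $u(x)\le\ell(x)$. Therefore
$$
\operatorname{dist}(v,\mathcal U_m)\ge(2\lambda-1)\delta .
$$
This proves Theorem 2(i). For $\rho=1/2$, continuation (A) gives $H=5$.

For the constant $6$, stay with (A) and $\rho=1/2$. Choose a continuous piecewise linear $\chi$, supported in a compact subset of $\{\ell<\bar f_0\}$, with $|\chi|\le1$, $\chi(a)=\chi(x)=1$ and $\chi(b)=-1$. For fixed $\gamma>0$, put
$$
h:=v+(1+\gamma)\delta\chi .
$$
The slope of $\ell$ lies in $(0,L)$, so $h$ is normalized, nondecreasing and $L$-Lipschitz for small $\delta$. It satisfies all $m$ answers strictly, so a DM with response curve $h$ gives exactly these answers. Finally,
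$$
\operatorname{dist}(h,\mathcal U_{cv})\le(1+\gamma)\delta,\qquad h(x)-u_\infty(x)\ge(2\lambda+\gamma)\delta .
$$
Let $\lambda\to3$ and $\gamma\to0$. ∎

### 4.2 Proof of Theorem 2(ii)

Suppose first that every answer is $1$. Then $\bar f_0\in\mathcal U_m$ for all $m$, so $\underline f_m(\theta)\to1$. The anchors must accumulate at $T=(\theta,1)$. Otherwise they, and hence all $\underline f_m$, would stay a fixed distance below the line through $T$ of slope $L/2$.

We can therefore choose a query $(b,p)$ of this run so close to $T$ that the following holds. The line from $(0,0)$ through $(b,p)$, and the line from $(1,1)$ through $(b,p)$, each meet the graph of $\bar f_0$ again at horizontal distance less than $\min\{b,1-b\}$ from $b$.

Now answer $-1$ to this query and $1$ to all earlier and later ones. Take a supporting line of the resulting $u_\infty$ at $b$ and raise it to a line $\ell$ through $(b,p)$. The function $\min\{\bar f_0,\ell\}$ belongs to every $\mathcal U_m$, so it equals $u_\infty$.

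Write $\{y\in[0,1]:\ell(y)\le\bar f_0(y)\}=[b-A_1,\ b+A_2]$. Then $A_1,A_2>0$, and $\ell<\bar f_0$ in the interior of this interval. Assume $A_1\le A_2$; the other case is treated in the same way with left and right exchanged. The choice of $(b,p)$ rules out $b-A_1=0$.

Fix $a\in(0,b-A_1)$ and $x\in(b,b+A_2)$. Define $v$ by (4), again with $\psi(a)=-1$ and $\psi(b)=1$. For small $\delta$, we have $v=\bar f_0$ on $[0,a]$ and $v\ge u_\infty-\delta$ on $[a,1]$. Also $v(1)=1$ and $v(b)=p+\delta$. Thus $v\in\mathcal U_{cv}$ and $\delta_m(v)\le\delta$ for all $m$. On the other hand,
$$
\lim_{m\to\infty}\operatorname{dist}(v,\mathcal U_m)\ge v(x)-u_\infty(x)=\Big(1+2\,\frac{x-b}{b-a}\Big)\delta .
$$
Letting $a\to b-A_1$ and $x\to b+A_2$ gives $H\ge1+2A_2/A_1\ge3$. ∎

### 4.3 Proof of Theorem 2(iii)

The bound $\delta_m(\bar f_0)\le\delta$ is immediate from Definition 2.

While all answers are $1$, we have $\bar f_k=\bar f_0$ and $f_k\ge2^{-k}f_0$. Indeed, by induction, the concave function $(1-2^{-k})\bar f_0+2^{-k}\underline f_0$ lies above the anchors present at time $k$. In this phase, the DM answers $1$ if $f_{k-1}(r_k)>2\delta$ and $-1$ if $f_{k-1}(r_k)<2\delta$.

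Let $K\ge1$ be an integer with $2^K\delta<1-\theta$, and put $J:=\{f_0\le2^K\delta\}$. Since $f_0(y)=\min\{(L-1)y,1-y\}$, the set $J$ consists of two end intervals of total length $|J|=2^K\delta L/(L-1)$.

Fix $k\le K$ and condition on $r_1,\dots,r_{k-1}\notin J$. The first $k-1$ answers are then $1$. On $[1-2^K\delta,1]$ we have $f_{k-1}(y)=\kappa(1-y)$, with $2^{1-k}\le\kappa\le1$.

With conditional probability $2\delta/\kappa$, the point $r_k$ falls in $(1-2\delta/\kappa,1)\subset J$. The answer is then $-1$, and the new cap lies on the line $1-\kappa(1-y)/2$. Pairing it with the anchor $(1,1)$ gives
$$
u(\theta)\le1-\kappa(1-\theta)/2\qquad\text{for all }u\in\mathcal U_k .
$$
For $k=K=1$ we have $\kappa=1$, which proves the claim about $\mathcal U_1$.

The events just considered are disjoint for different $k$. Hence, for $m\ge K$,
$$
\mathbb E\operatorname{dist}(\bar f_0,\mathcal U_m)\ge K\,(1-K|J|)\,(1-\theta)\,\delta .
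$$
Take $K=\lfloor\log_2(1/\delta)-2\log_2\log_2(1/\delta)\rfloor$, so that $K|J|\to0$. ∎

## 5 Extensions

### 5.1 General and S-shaped utility functions

If concavity is dropped from the definition of $\mathcal U_{cv}$, every split scheme has $H\le1$. Indeed, for any $w\in\mathcal U_m$ and $\delta=\delta_m(v)$, the function $\min\{v+\delta,\max\{w,v-\delta\}\}$ belongs to $\mathcal U_m$. All amplification is therefore due to concavity.

For S-shaped utility functions with a known reference point, the ambiguity set is the product of a concave part and a reflected concave part [6, Section 6.2]. A query that maximizes the range globally also maximizes it on its own part. Applying Theorem 1(i) to each part gives $H\le5$.

### 5.2 Parametric and multi-attribute utility functions

MUS and Definition 1 make sense for any compact convex set $\mathcal U_0$ of continuous functions on a compact outcome space $X$, provided that $\mathcal U_0$ is not a singleton.

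For the multi-attribute case, let $X,G\subset\mathbb R^d$ be compact and convex, where $G$ is the set of admissible marginal utilities. Let $\mathcal C_G$ consist of the functions on $X$ that have a supergradient in $G$ at every point. This class is convex and is closed under finite minima and the addition of constants. Given $u^-\le u^+$ in $\mathcal C_G$, put
$$
\mathcal U_0=\{u\in\mathcal C_G:\ u^-\le u\le u^+\}. \tag{5}
$$
The set $\mathcal U_{cv}$ is the case $X=[0,1]$, $G=[0,L]$, $u^-(y)=y$ and $u^+=\bar f_0$.

**Theorem 3.** *Let the queries be generated by MUS.*

*(i) If $\mathcal U_0$ has dimension $n$, then $H\le2\cdot3^{n-1}-1$.*

*(ii) If $\mathcal U_0$ has the form (5), then $H\le2\cdot3^d-1$.*

*(iii) For every $n=d+1\ge2$, each bound equals the supremum of $H$ over the sets $\mathcal U_0$ concerned and the ways of breaking ties.*

The proof replaces leverage by Lagrange multipliers. We first note that some $u\in\mathcal U_m$ has $g_t(u)>0$ for all $t\le m$. This follows by induction: take $w\in\mathcal U_{m-1}$ with $g_m(w)>0$, and move it slightly toward a function that satisfies the earlier answers strictly.

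**Lemma 3.** *Let $\phi$ be a linear functional of norm at most $1$, let $u^\circ\in\mathcal U_m$, and let $\lambda_1,\dots,\lambda_m\ge0$ satisfy*
$$
\phi(u)+\sum_t\lambda_tg_t(u)\le\phi(u^\circ)\qquad\text{for all }u\in\mathcal U_0. \tag{6}
$$
*Then $\lambda_t\le2\big(1+\sum_{s>t}\lambda_s\big)$ for every $t$. Consequently, $1+\sum_{s\ge t}\lambda_s\le3^N$ if at most $N$ terms of the sum are nonzero.*

*Proof.* Taking $u=u^\circ$ shows that $\lambda_sg_s(u^\circ)=0$ for all $s$. Choose $w\in\mathcal U_{t-1}$ with $g_t(w)=D_{t-1}/2$. Then $g_s(w)\ge0$ for $s<t$. Since $\|w-u^\circ\|\le D_{t-1}$, we also have $\phi(u^\circ)-\phi(w)\le D_{t-1}$ and $\lambda_sg_s(w)\ge-\lambda_sD_{t-1}$ for $s>t$. Substitute $w$ in (6). ∎

**Lemma 4.** *Let $P\subset\mathbb R^n$ be convex, and let $\phi$ and finitely many $g_t$ be affine. Assume that some point of $P$ makes all $g_t$ positive, and that $M=\max\{\phi(z):z\in P,\ g_t(z)\ge0\ \forall t\}$ is attained. Then there are $\lambda_t\ge0$ with $\phi+\sum_t\lambda_tg_t\le M$ on $P$, such that either*

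*(a) at most $n-1$ of them are nonzero, or*

*(b) at most $n$ of them are nonzero and $\phi+\sum_t\lambda_tg_t\equiv M$ on $\mathbb R^n$.*

*Proof.* Let $z^\circ$ be a maximizer. By the Kuhn–Tucker theorem [10, Theorem 28.2], $\nabla\phi$ is a nonnegative combination of one outer normal $\nu$ to $P$ at $z^\circ$ and the vectors $-\nabla g_t$ with $g_t(z^\circ)=0$. By Carathéodory's theorem for cones, $n$ of these vectors suffice. With the new coefficients,
$$
\phi(z)+\sum_t\lambda_tg_t(z)=M+\kappa\,\nu\cdot(z-z^\circ)
$$
for some $\kappa\ge0$. If $\kappa>0$, we obtain (a). If $\kappa=0$, we obtain (b). ∎

*Proof of Theorem 3.* In the first two parts, fix $m$ and $v\in\mathcal U_0$, and put $\delta=\delta_m(v)$.

**Part (i).** By separation, there is a functional $\phi$ of norm at most $1$ with
$$
\operatorname{dist}(v,\mathcal U_m)=\phi(v)-\max_{\mathcal U_m}\phi .
$$
Lemma 4, applied in the affine hull of $\mathcal U_0$, gives (6). Hence $\operatorname{dist}(v,\mathcal U_m)\le\delta\sum_t\lambda_t$. In case (a), Lemma 3 bounds the sum by $3^{n-1}-1$.

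In case (b), let $t$ be the first index with $\lambda_t>0$, if there is one. Choose $w,w'\in\mathcal U_{t-1}$ with $g_t(w)-g_t(w')=D_{t-1}$. Subtracting the identity in (b) at these two points gives $\lambda_t\le1+\sum_{s>t}\lambda_s$. Lemma 3 now yields $1+\sum_s\lambda_s\le2\cdot3^{n-1}$.

**Part (ii).** Put $C=2\cdot3^d-1$. Let $P\subset\mathbb R^{d+1}$ be the set of affine functions $\ell$ with gradient in $G$ and $\ell\ge u^-$ on $X$. For each $j\le m$ with $Z_j=-1$, let
$$
I_j:=\{j\}\cup\{t\le m:Z_t=1\},\qquad P_j:=\{\ell\in P:\ g_t(\ell)\ge0,\ t\in I_j\}.
$$
The set $P_j$ is compact and convex. Put $M_j(x):=\max_{\ell\in P_j}\ell(x)$.

Every $u\in\mathcal U_0$ has a supporting function $\ell\in P$ at $r_j$. It satisfies
$$
\ell\ge u,\qquad g_t(\ell)\ge g_t(u)\quad\text{for }t\in I_j. \tag{7}
$$
Thus the constraints defining $P_j$ are strictly feasible, and $M_j\ge\bar f_m$. Conversely, $\min\{u^+,\min_j\ell_j\}\in\mathcal U_m$ for every choice of $\ell_j\in P_j$. Therefore
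$$
\bar f_m=\min\{u^+,\ \min_jM_j\}.
$$

We claim that $v(x)\le\bar f_m(x)+C\delta$ for all $x\in X$. This is clear if $\bar f_m(x)=u^+(x)$, so suppose that $\bar f_m(x)=M_j(x)$. Apply Lemma 4 to $P$, the constraints in $I_j$ and $\phi(\ell)=\ell(x)$. By (7), the multipliers also satisfy (6) on $\mathcal U_0$, with $u^\circ$ attaining $\bar f_m(x)$. It suffices to show that their sum is at most $C$.

In case (a), the sum is at most $3^d-1$. In case (b), adding a constant to $\ell$ in the identity gives
$$
\lambda_j=1+\sum_{t\ne j}\lambda_t,
$$
so the sum is $2\lambda_j-1$. If $j$ is the first index with a nonzero multiplier, this identity and Lemma 3 give $\lambda_j\le3^d$. Otherwise at most $d-1$ nonzero multipliers follow $j$, and Lemma 3 gives $\lambda_j\le2\cdot3^{d-1}$. The claim follows.

For each $j$, we now have $\min_{x\in X}\max_{\ell\in P_j}(\ell(x)-v(x))\ge-C\delta$. The expression is continuous, affine in $\ell$ and convex in $x$. The minimax theorem for compact convex sets [10, Section 37] therefore gives $\ell_j\in P_j$ with $\ell_j\ge v-C\delta$ on $X$. The function
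$$
u:=\min\{u^+,\ v+\delta,\ \min_j\ell_j\}
$$
belongs to $\mathcal U_m$ and satisfies $v-C\delta\le u\le v+\delta$.

**Part (iii).** *Step 1: the two instances.* Let $X\subset\mathbb R^d$ be a simplex with vertices $a_1,\dots,a_n$, and fix an integer $N\ge2$. Define weights $\mu_j$ and tail sums $S_j=\sum_{i=j}^n\mu_i$ by
$$
\mu_n=1,\qquad \mu_{n-1}=2-2^{1-N},\qquad \mu_j=2S_{j+1}-2^{1-N}S_{j+2}\quad(j\le n-2).
$$
Then $\mu_j>S_{j+1}$ for $j<n$, and $S_1\to3^{n-1}$ as $N\to\infty$. Put $b=\sum_j\mu_ja_j/S_1$.

For (i), let $\mathcal U_0$ consist of the affine functions from $X$ to $[0,1]$. For (ii), take
$$
u^-=0,\qquad u^+=1,\qquad G=\{\xi:\ \xi\cdot(a_j-b)\le1/2,\ j=1,\dots,n\}.
$$
The set $G$ is compact because $b$ is interior to $X$. In both instances $f_0\equiv1$. Let the first query be $(b,1/2)$, with answer $-1$. All later queries will be placed at vertices and answered $1$.

*Step 2: the ranges.* Let $1-e_j$ be the height of the highest anchor at $a_j$, with $e_j=1$ if there is none. Put
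$$
\sigma:=S_1/2-\sum_j\mu_j(1-e_j).
$$
The run below will maintain
$$
0\le\sigma\le S_1\min_je_j. \tag{8}
$$
Under (8), the affine function with vertex values $1-e_j$ has value at most $1/2$ at $b$, and its gradient lies in $G$. It equals $\underline f$ in both instances.

Let $Q$ be the set of affine $\ell$ with $\ell(b)=1/2$ and $1-e_j\le\ell(a_j)\le1$ for all $j$. It is contained in both ambiguity sets. Every member of either set lies below a member of $Q$. In the first instance, this follows by mixing with the constant $1$. In the second, it follows by raising a supporting function at $b$ with gradient in $G$.

Hence $\bar f=\max_{\ell\in Q}\ell$. The range is convex and attains its maximum at a vertex, where
$$
f(a_j)=\min\{e_j,\ \sigma/\mu_j\}. \tag{9}
$$
A query at $a_j$ with range $\Gamma$ lowers $e_j$ by $\Gamma/2$ and $\sigma$ by $\mu_j\Gamma/2$.

*Step 3: sweeps.* Let $j<n$. Suppose that $e_i=\Gamma$ for all $i>j$, and that $\tau:=\sigma/\Gamma$ satisfies
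$$
(S_{j+1}+\mu_{j+1})/2\le\tau\le\mu_j. \tag{10}
$$
A *$j$-sweep at level $\Gamma$* queries $a_{j+1},\dots,a_n$ in this order. By (9), no range exceeds $\Gamma$. When $a_i$ is reached,
$$
\sigma/\Gamma=\tau-(S_{j+1}-S_i)/2\ge(\mu_{j+1}+S_i)/2\ge\mu_i .
$$
Its range therefore equals $\Gamma$, and the query is a valid MUS query. The sweep replaces $(\Gamma,\tau)$ by $(\Gamma/2,\ 2\tau-S_{j+1})$.

*Step 4: the run.* After the first query, $\Gamma=1$ and $\tau=(\mu_1+S_2)/2$, so (10) holds with $j=1$. One $1$-sweep gives $\tau=\mu_1$.

We now pass through stages $j=1,\dots,n-1$. Stage $j$ begins with $\tau=\mu_j$, $e_j\ge\Gamma$, and $e_i=\Gamma$ for $i>j$. By (9), the vertex $a_j$ has the maximal range $\Gamma$. Query it, so that $\tau$ becomes $\mu_j/2$. If $j=n-1$, stop.

Otherwise $\tau=S_{j+1}-2^{-N}S_{j+2}$. Perform $N$ successive $j$-sweeps. Each doubles $S_{j+1}-\tau$, which is at most $S_{j+2}/2$ before each sweep, so (10) holds every time. At the end $\tau=S_{j+1}-S_{j+2}=\mu_{j+1}$, and stage $j+1$ begins.

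After every query made at level $\Gamma$, we have $e_i\ge\Gamma/2$ for all $i$ and $0\le\sigma\le S_1\Gamma/2$. This verifies (8) throughout.

*Step 5: the error.* When the run stops, after $m$ queries, $e_n=\Gamma$ and $\sigma=(1-2^{-N})\Gamma$. Hence $\bar f_m(a_n)=1-e_n+\sigma<1$. Let $v$ be affine with $v(b)=1/2+\delta$ and $v(a_j)=1-e_j-\delta$ for $j<n$. Then
$$
v(a_n)=\bar f_m(a_n)+(2S_1-1)\,\delta .
$$
Every vertex has been queried, so $e_j<1$ for all $j$. Thus $0\le v\le1$ for small $\delta$, and the gradient of $v$ lies in $G$ because $v(b)>1/2$. So $v$ belongs to both initial sets, and $\delta_m(v)=\delta$. It follows that $H\ge2S_1-1$. Let $N\to\infty$. ∎

## 6 Concluding remarks

MUS was designed for speed, but its two defining choices also make it stable. A query at the largest range, split away from the ends of that range, cannot produce a binding extrapolation of large leverage. As a result, the correct model and correct answers assumed in [6] need to hold only approximately, at a sharp constant cost.

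The guarantee depends on the largest loss among the answers. It does not repair a gross mistake, and it does not give consistency under noise of fixed size. Those goals require redundant queries, as in [5].

Several questions remain open. The best constant among convergent split schemes lies between $3$ and $2+\sqrt5$, and we have not determined it. For $\rho>1/2$, we have proved only the upper bound $1+2/(1-\rho)$. The sharpness of Theorem 3 uses particular instances and tie-breaking, so a given multi-attribute class may have a smaller constant. Finally, our arguments give no uniform bound under higher-order conditions such as prudence, because they rely on each bound being determined by a fixed number of answers.
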